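\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A_\rho}

\title{Approximate controllability for the singular heat equation with a memory term: the sharp decay of the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional heat equation with a potential $\mu/x^2$, $\mu\le 1/4$, and a memory kernel subject to $|a(t,s,x)|\le\rho(T-t)$, where $\rho$ is positive and nondecreasing. The control acts on a nonempty open set which is not dense. We first prove a propagation of smallness estimate for the adjoint equation and construct solutions showing its limits. We then deduce that approximate controllability at time $T$ holds for all such kernels if and only if $\int_0^T\sqrt{\log^+(1/\rho(t))/t}\,dt=\infty$. If the integral converges, a smooth kernel of the class prevents even approximate controllability to zero. If it diverges and $t\log(1/\rho(t))$ is small enough near $0$, we bound the worst-case cost of approaching zero from both sides.
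\end{abstract}

\section{Introduction}

This paper concerns the control system
\begin{equation}\label{problem}
\left\{
\begin{array}{ll}
y_t-y_{xx}-\dfrac{\mu}{x^2}y=\displaystyle\int_0^t a(t,s,x)y(s,x)\,ds+1_\omega u, & (t,x)\in Q,\\[2mm]
y(t,0)=y(t,1)=0, & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1).
\end{array}
\right.
\end{equation}
Throughout, $T>0$, $Q:=(0,T)\times(0,1)$, $\mu\le1/4$, the set $\omega\subset(0,1)$ is open and nonempty, and the kernel $a$ is real and bounded. The system is \emph{null controllable} if each $y_0\in L^2(0,1)$ can be steered to $y(T)=0$ by some $u\in L^2(Q)$. It is \emph{approximately controllable} if, for each $y_0$, the states $y(T)$ are dense in $L^2(0,1)$.

Memory terms describe media whose response depends on their past \cite{AFG}, and in a heterogeneous medium the kernel varies with $x$. Although such a term is of lower order, it changes the control properties of the equation.

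For $a=0$, system \eqref{problem} is null controllable \cite{VZ}. For $\mu=0$ and a nonzero constant kernel, null controllability is lost while approximate controllability survives \cite{ZG}; see \cite{BI,GI,HP} for related convolution models. Souza and Vanlaere \cite{SV} recently disproved null controllability, for $\mu=0$, for smooth space-dependent kernels satisfying finite order nonvanishing conditions at $t=T$. As they point out, their method does not reach kernels that are flat at $t=T$.

In the positive direction, Tao and Gao \cite{TG} for $\mu=0$, and Allal, Fragnelli and Salhi \cite{AFS} for $\mu\le1/4$, obtain null controllability under an assumption of the form
\begin{equation}\label{old}
|a(t,s,x)|\le C\exp\Big(-\frac{\kappa}{(T-t)^k}\Big).
\end{equation}
Here $\kappa$ and $k\ge1$ come from a Carleman weight, and $k>2$ in \cite{AFS}. Degenerate equations are treated in \cite{AF}. The survey \cite{CCEM} objects that hypotheses of this type reflect the method of proof, and asks for intrinsic ones.

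We determine how far \eqref{old} can be relaxed before it stops guaranteeing that the state can even be brought close to zero. Let $\rho:(0,T]\to(0,\infty)$ be any nondecreasing function, and let $\A$ be the class of measurable kernels such that
\[
|a(t,s,x)|\le\rho(T-t),\qquad 0<s<t<T,\quad 0<x<1 .
\]
When $\omega$ is not dense, Theorem \ref{main} shows that \eqref{problem} is approximately controllable for every $a\in\A$ if and only if
\begin{equation}\label{test}
\int_0^T\sqrt{\frac{h(t)}{t}}\,dt=\infty,\qquad h:=\log^+\frac1\rho .
\end{equation}
If \eqref{test} fails, there is a $C^\infty$ kernel in $\A$, flat at $t=T$, for which no positive initial datum can be steered arbitrarily close to zero. Hence the theorem of \cite{AFS} is false for every $k<1$, whatever $\kappa$ is. More precisely, the bound
\[
|a(t,s,x)|\le\exp\Big(-\frac1{(T-t)\,|\log(T-t)|^{p}}\Big)\qquad\text{for $t$ near $T$}
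\]
guarantees approximate controllability exactly when $p\le2$.

The same integral governs the cost. If \eqref{test} holds and $th(t)$ is small enough near $0$, Theorem \ref{cost} gives upper and lower bounds of the same form for the norm of the control needed, in the worst case over $\A$, to reach a small ball around zero. We know of no published necessary and sufficient decay condition of this kind. We stress that these statements concern the whole class $\A$, and that we do not identify the threshold for exact null controllability.

The idea behind \eqref{test} is the following. Let $\tau(n)$ be the length of the final time interval on which $\rho(T-t)\le e^{-n}$. During this time, smallness of order $e^{-n}$ of an adjoint solution spreads over a distance of order $\sqrt{n\tau(n)}$. Condition \eqref{test} says that these distances have an infinite sum along $n=8^j$, much as in the Denjoy--Carleman theorem. If the sum is finite, infinitely many wave packets fit in a small interval, and the memory of their oscillations can be used to cut the solution off.

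Several tools are borrowed. The Carleman computation and its use for propagating smallness are classical \cite{FI,LR}. Estimating functions of an operator through the wave equation goes back to \cite{Ka,CGT}, and building counterexamples from ever higher frequencies is in the tradition of Pli\'s \cite{Pl}. For kernels that are nonlocal in space, a failure of unique continuation is described in \cite{BH}. The cost of approximate controllability without memory is studied in \cite{FZ}.

Section \ref{adjoint} deals with the adjoint equation, for which we prove the propagation estimate and construct localized solutions. Section \ref{memory} draws the consequences for \eqref{problem}.

As for notation, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, $\|\cdot\|_E$ is the norm of $L^2(E)$, and $Q_\omega:=(0,T)\times\omega$. The constant $C$ may change from one occurrence to the next. It never depends on the particular kernel, on the solution, or on the large parameters.

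\section{Adjoint singular heat equation}\label{adjoint}

After fixing the setting, we prove the two facts on which our theorems rest, Propositions \ref{propagation} and \ref{construction}.

\subsection{Functional setting and duality}

Let $A$ be the Friedrichs extension of $-\partial_x^2-\mu/x^2$ from $C_c^\infty(0,1)$. It is self-adjoint and, by Hardy's inequality, nonnegative. The elements of its domain lie in $H^2_{loc}((0,1])$ and vanish at $x=1$ (see \cite{VaZ,AFS}). We put $\nu:=\sqrt{1/4-\mu}$ and $P:=\partial_t-\partial_x^2-\mu/x^2$.

After reversing time, the adjoint problem with a source $g\in L^2(Q)$ reads
\begin{equation}\label{adj}
z_t+Az=\int_0^t b(t,s,x)z(s,x)\,ds+g,\qquad z(0)=z_0,
\end{equation}
where $b(t,s,x):=a(T-s,T-t,x)$. Unless otherwise stated, $g=0$. Note that $a\in\A$ if and only if
\begin{equation}\label{brho}
|b(t,s,x)|\le\rho(s).
\end{equation}

\begin{proposition}\label{wp}
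Let $a\in\A$ and $y_0,z_0\in L^2(0,1)$. Problems \eqref{problem} and \eqref{adj} have unique mild solutions in $C([0,T];L^2(0,1))$, and
\[
\sup_t\|y(t)\|\le C_0(\|y_0\|+\|u\|_Q),\qquad \sup_t\|z(t)\|\le C_0(\|z_0\|+\|g\|_Q),
\]
where $C_0\ge1$ depends only on $T$ and $\rho(T)$. Moreover, $z_t$ and $Az$ belong to $L^2((t_0,T)\times(0,1))$ for each $t_0>0$, and
\begin{equation}\label{dual}
\langle y(T),z_0\rangle+\int_0^T\!\langle y(t),g(T-t)\rangle\,dt=\langle y_0,z(T)\rangle+\int_0^T\!\langle1_\omega u(t),z(T-t)\rangle\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Existence, uniqueness and the bounds follow by iteration from Duhamel's formula. The regularity is the usual maximal regularity for a nonnegative self-adjoint operator. For data in the domain of $A$, integrate the derivative of $\langle y(t),z(T-t)\rangle$ over $(0,T)$. The two memory terms cancel by Fubini's theorem, which gives \eqref{dual}. General data follow by density.
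\end{proof}

For $n>0$ we define, with $\sup\emptyset:=0$,
\[
\tau(n):=\sup\{t\in(0,T]:\rho(t)\le e^{-n}\},\qquad d(n):=\sqrt{n\tau(n)} .
\]
Thus $\rho\le e^{-n}$ on $(0,\tau(n))$ and $\rho>e^{-n}$ on $(\tau(n),T]$. The function $\tau$ is nonincreasing and tends to $0$ at infinity. We also set
\begin{equation}\label{D}
D(N):=\int_0^T\sqrt{\frac{\min\{h(t),N\}}{t}}\,dt=\int_0^N\sqrt{\frac{\tau(n)}{n}}\,dn,
\end{equation}
the two integrals being equal by Fubini's theorem. The monotonicity of $\tau$ gives
\begin{equation}\label{dD}
d(8n)\le D(8n)-D(n)\le4d(n).
\end{equation}
Consequently,
\begin{equation}\label{series}
\eqref{test}\iff D(\infty)=\infty\iff\sum_{j\ge0}d(8^j)=\infty .
\end{equation}
In that case $\tau>0$ everywhere, and $D$ is an increasing bijection of $[0,\infty)$. Finally, if $th(t)\le\kappa$ for small $t$, then $d(n)\le\sqrt\kappa$ for large $n$.

\subsection{Carleman estimates and propagation of smallness}

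We start from two elementary inequalities.

\begin{lemma}[Carleman estimate]\label{carleman}
Let $\Phi(t,x)$ be the sum of a $W^{2,\infty}_{loc}$ function of $t$ and a convex quadratic polynomial in $x$. If $v$ has compact support and $v,v_t,v_{xx}\in L^2(\mathbb R^2)$, then
\[
\iint(4\Phi_x^2\Phi_{xx}+\Phi_{tt})e^{2\Phi}v^2\le\iint e^{2\Phi}(v_t-v_{xx})^2 .
\]
\end{lemma}

\begin{proof}
By density we may take $v$ smooth. With $w=e^\Phi v$ we have $e^\Phi(v_t-v_{xx})=w_1+w_2$, where
\[
w_1=-w_{xx}-(\Phi_x^2+\Phi_t)w,\qquad w_2=w_t+2\Phi_xw_x+\Phi_{xx}w .
\]
Since $\Phi_{xt}=\Phi_{xxx}=0$, integration by parts gives
\[
2\iint w_1w_2=\iint4\Phi_{xx}w_x^2+(4\Phi_x^2\Phi_{xx}+\Phi_{tt})w^2 .
\]
The claim follows from $(w_1+w_2)^2\ge2w_1w_2$ and $\Phi_{xx}\ge0$.
\end{proof}

\begin{lemma}[Caccioppoli's inequality]\label{caccio}
Let $I$ be an interval of length $\delta$ with middle third $I'$, let $\mathcal R=(t',t'')\times I$, and let $\zeta\in C_c^\infty(t',t'')$ with $0\le\zeta\le1$. If $z,z_t,z_{xx}\in L^2(\mathcal R)$, then
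\[
\|\zeta z_x\|_{(t',t'')\times I'}\le C\big(\delta^{-1}+\|\zeta'\|_\infty^{1/2}\big)\|z\|_{\mathcal R}+C\delta\|z_t-z_{xx}\|_{\mathcal R}.
\]
\end{lemma}

\begin{proof}
Multiply $z_t-z_{xx}$ by $\zeta^2\chi^2z$, where $\chi\in C_c^\infty(I)$, $0\le\chi\le1$, $\chi=1$ on $I'$ and $|\chi'|\le C/\delta$. Then integrate by parts and use Young's inequality.
\end{proof}

The next lemma moves smallness by one step. In its proof, the early part of the memory is negligible because $\rho$ is small, and the remaining part is absorbed.

\begin{lemma}\label{step}
Let $N$ be large enough, depending on $\mu,T,\rho$. Let $0<t_1<t_2\le\tau(N)$, $\ell:=t_2-t_1$ and $0<\delta\le\min\{1,\sqrt{N\ell}/10\}$. Let $z$ be defined on $(0,T)\times(0,4\delta)$, with $z_t,z_{xx}$ square integrable for $t>t_1$, with $\sup_t\|z(t)\|_{(0,4\delta)}\le2$, and with
\begin{equation}\label{ineq}
|z_t-z_{xx}|\le\frac{|\mu|}{\delta^2}|z|+\int_0^t\rho(s)|z(s,x)|\,ds .
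\end{equation}
Then
\[
\|z\|_{(t_1,T-t_1)\times(0,\delta)}\le e^{-N}\quad\Longrightarrow\quad\|z\|_{(t_2,T-t_2)\times(\delta,2\delta)}\le e^{-N/5}.
\]
\end{lemma}

\begin{proof}
For large $N$ we have $t_2<T/2$. Put $\lambda:=N/25$, so that $1/\ell\le\lambda/(4\delta^2)$. On $\mathcal U:=(t_1,T-t_1)\times(0,4\delta)$ define
\[
\Phi(t,x):=\lambda\Big[\Big(5-\frac x\delta\Big)^2-\frac{100}{\ell^2}\operatorname{dist}\big(t,[t_2,T-t_2]\big)^2\Big].
\]
Then $\Phi\le N$, and
\[
4\Phi_x^2\Phi_{xx}+\Phi_{tt}\ge\frac{32\lambda^3}{\delta^4}-\frac{200\lambda}{\ell^2}\ge\frac{16\lambda^3}{\delta^4}.
\]
We use two smooth cut-off functions with values in $[0,1]$. The first, $\chi(x)$, is supported in $[\delta/3,11\delta/3]$, equals $1$ on $[2\delta/3,10\delta/3]$, and satisfies $|\chi^{(i)}|\le C\delta^{-i}$ for $i=1,2$. The second, $\zeta\in C_c^\infty(t_1,T-t_1)$, equals $1$ within distance $\ell/2$ of $[t_2,T-t_2]$, is nonincreasing for $t\ge t_2$, and satisfies $|\zeta'|\le C/\ell$. With $v:=\chi\zeta z$ and $f:=z_t-z_{xx}$, Lemma \ref{carleman} yields
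\begin{equation}\label{three}
\frac{4\lambda^{3/2}}{\delta^2}\|e^\Phi v\|_{\mathcal U}\le\|e^\Phi\chi\zeta f\|_{\mathcal U}+\|e^\Phi\chi\zeta'z\|_{\mathcal U}+\|e^\Phi\zeta(2\chi'z_x+\chi''z)\|_{\mathcal U}.
\end{equation}

By \eqref{ineq},
\begin{equation}\label{split}
|f|\le\frac{|\mu|}{\delta^2}|z|+e^{-N}\int_0^{t_2}|z(s,x)|\,ds+\rho(T)1_{\{t>t_2\}}\int_{t_2}^t|z(s,x)|\,ds .
\end{equation}
Since $e^\Phi\le e^N$ and $\zeta e^\Phi$ is nonincreasing in $t\ge t_2$, the first term on the right of \eqref{three} is at most $C\delta^{-2}\|e^\Phi v\|_{\mathcal U}+C$. The second is at most $C/\ell\le C\lambda\delta^{-2}$, because $\Phi\le0$ on the support of $\zeta'$.

For the third, let $\mathcal R=(t_1,T-t_1)\times I$ with $I=(0,\delta)$ or $I=(3\delta,4\delta)$. From \eqref{split} we get $\|f\|_{\mathcal R}\le C\delta^{-2}\|z\|_{\mathcal R}+Ce^{-N}$. Hence Lemma \ref{caccio} gives
\[
\|\zeta(2\chi'z_x+\chi''z)\|_{\mathcal R}\le C\sqrt\lambda\,\delta^{-2}\big(\|z\|_{\mathcal R}+e^{-N}\big).
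\]
On the first rectangle, $\Phi\le N$ and $\|z\|_{\mathcal R}\le e^{-N}$. On the second, $\Phi\le4\lambda$ and $\|z\|_{\mathcal R}\le C$.

Altogether, $\lambda^{3/2}\|e^\Phi v\|_{\mathcal U}\le C\|e^\Phi v\|_{\mathcal U}+C\lambda e^{4\lambda}$, so $\|e^\Phi v\|_{\mathcal U}\le e^{4\lambda}$ for large $N$. On $(t_2,T-t_2)\times(\delta,2\delta)$ we have $v=z$ and $\Phi\ge9\lambda$, and the conclusion follows.
\end{proof}

Lemma \ref{step} cannot be used up to the singular point. There we rely on the scale invariance of the potential and on the following consequence of known results.

\begin{lemma}\label{obs}
There is $C_\mu$, depending only on $\mu$, such that for every $S>0$, each solution of $v_t+Av=f$ on $(0,S)$ satisfies
\[
\|v(S)\|\le C_\mu e^{C_\mu/S}\big(\|v\|_{(0,S)\times(1/2,1)}+\|f\|_{(0,S)\times(0,1)}\big).
\]
\end{lemma}

\begin{proof}
We use an inequality of Tenenbaum and Tucsnak \cite{TT}. If $0<j_1<j_2<\cdots$, $j_n=\pi n+O(1)$ and $\inf_n(j_{n+1}-j_n)>0$, then, for $0<S\le1$ and $(c_n)\in\ell^2$,
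\[
\sum_n|c_n|^2e^{-2j_n^2S}\le Ce^{C/S}\int_0^S\Big|\sum_nc_ne^{-j_n^2t}\Big|^2dt .
\]
The positive zeros $j_n$ of the Bessel function $J_\nu$ satisfy these assumptions. The eigenvalues of $A$ are the $j_n^2$, and its normalized eigenfunctions $e_n$ are multiples of $\sqrt xJ_\nu(j_nx)$ (see \cite{MV}). The asymptotics of $J_\nu$ give $\int_{1/2}^1e_n^2\to1/2$, so these integrals have a positive lower bound.

Take $c_n=\langle v(0),e_n\rangle e_n(x)$ and integrate over $x\in(1/2,1)$. This proves the lemma for $f=0$ and $S\le1$. The source is added by Duhamel's formula. For $S>1$, apply the result on $(S-1,S)$.
\end{proof}

\begin{lemma}\label{endpoint}
There is $c_0\in(0,1)$, depending only on $\mu$, such that the following holds for large $N$. Let $0<t_1<t_2\le\tau(N)$, $\ell:=t_2-t_1$ and $1/N\le r\le\min\{1/2,c_0\sqrt{N\ell}\}$. Let $z$ solve \eqref{adj}--\eqref{brho}, with $\sup_t\|z(t)\|\le1$ and $\|z\|_{(t_1,t_2)\times(r,1)}\le e^{-N}$. Then $\|z(t)\|\le e^{-N/8}$ for $t_2\le t\le T$.
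\end{lemma}

\begin{proof}
Note that $\ell\ge N^{-3}$, and that the memory term has norm at most $Te^{-N}$ for $t\le t_2$. Let $v:=\chi z$, where $\chi$ is a cut-off at scale $r$, equal to $1$ on $[0,4r/3]$ and to $0$ on $[5r/3,1]$. Lemma \ref{caccio} on $(t_1,t_2)\times(r,2r)$ gives
\[
\|v_t+Av\|_{(t_1+\ell/4,\,t_2-\ell/4)\times(0,2r)}\le N^Ce^{-N}.
\]
We apply Lemma \ref{obs} to $(t,x)\mapsto v(t_1+\ell/4+4r^2t,2rx)$, which solves an equation with the same operator $A$. A time $t\in[t_1+\ell/2,t_2-\ell/4]$ corresponds to $S\ge\ell/(16r^2)\ge1/(16c_0^2N)$. Choosing $c_0$ with $64C_\mu c_0^2\le1$, we obtain for these $t$
\[
\|v(t)\|\le N^Ce^{N/4}e^{-N}\le e^{-N/2}.
\]
One of these times, say $t^*$, also satisfies $\|z(t^*)\|_{(r,1)}\le2\ell^{-1/2}e^{-N}$. Thus $\|z(t^*)\|\le2e^{-N/2}$. For $t\ge t^*$, Duhamel's formula gives
\[
\|z(t)\|\le2e^{-N/2}+T^2e^{-N}+T\rho(T)\int_{t^*}^t\|z(s)\|\,ds,
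\]
and Gronwall's lemma ends the proof.
\end{proof}

We can now chain the steps.

\begin{proposition}\label{propagation}
Assume \eqref{test}, and that $th(t)\le1$ for small $t$. There is $C_1$, depending only on $\mu$ and $\omega$, such that the following holds whenever $M$ is large enough and $D(N)\ge D(M)+C_1$. If $z$ solves \eqref{adj}--\eqref{brho}, $\sup_t\|z(t)\|\le1$ and $\|z\|_{Q_\omega}\le e^{-N}$, then
\[
\|z(t)\|\le e^{-M}\qquad\text{for }\tau(M)\le t\le T .
\]
\end{proposition}

\begin{proof}
Fix $(\alpha,\beta)\subset\omega$ with $0<\alpha<\beta<1$, and put
\[
c:=\tfrac1{10}\min\{c_0,\alpha,\beta-\alpha\},\qquad C_1:=12+16/c .
\]
Let $N_j:=8^j$, $t_j:=\tau(N_j)$ and $\ell_j:=t_j-t_{j+1}$. Set $\delta_j:=c\sqrt{N_j\ell_j}$ if this number is at least $1/N_j$, and $\delta_j:=0$ otherwise. Choose $m,n$ with $N_{m-2}<M\le N_{m-1}$ and $N_n\le N<N_{n+1}$.

As $M$ is large, $d(N_j)\le1$ and $\delta_j\le c$ for $j\ge m-2$. By \eqref{dD}, $D(N_m)\le D(M)+8$, and in particular $n\ge m$. Since $\sqrt{N_j\ell_j}\ge d(N_j)-\frac12d(N_{j+1})$, we get
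\[
\sum_{j=m}^n\sqrt{N_j\ell_j}\ge\frac12\sum_{j=m}^nd(N_j)-\frac12\ge\frac{D(N_{n+1})-D(N_m)}8-\frac12\ge\frac2c .
\]
The discarded terms contribute less than $\sum_{j\ge1}8^{-j}<1$, so
\begin{equation}\label{length}
\sum_{j=m}^n\delta_j\ge1 .
\end{equation}

Let $H_j(p,q)$ denote the inequality $\|z\|_{(t_{j+1},T-t_{j+1})\times(p,q)}\le e^{-N_j}$. We start from $H_n(\alpha,\beta)$ and let $j$ decrease. If $\delta_j=0$, we use the trivial implication $H_j(p,q)\Rightarrow H_{j-1}(p,q)$. If $\delta_j>0$, we apply the previous lemmas with the parameter $N_j$ and the times $t_{j+1}<t_j$, distinguishing three cases.

\smallskip\noindent\textbf{Case 1: $q<1$.}
Extend $z$ oddly across $x=1$. The extension satisfies \eqref{ineq} on $(q-\delta_j,q+3\delta_j)$, with $\delta=\delta_j$. Since $e^{-N_j}+e^{-N_j/5}\le e^{-N_{j-1}}$, Lemma \ref{step} gives $H_{j-1}(p,\min\{q+\delta_j,1\})$.

\smallskip\noindent\textbf{Case 2: $q=1$ and $p\ge4\delta_j$.}
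The mirror image of Lemma \ref{step}, on $(p-3\delta_j,p+\delta_j)$, gives $H_{j-1}(p-\delta_j,1)$.

\smallskip\noindent\textbf{Case 3: $q=1$ and $p<4\delta_j$.}
Lemma \ref{endpoint} with $r=4\delta_j$ gives $\|z(t)\|\le e^{-N_{j-1}}$ for $t\ge t_j$, and we stop.

\smallskip
The $\delta_j$ used in Cases 1 and 2 add up to at most $(1-\beta+c)+\alpha<1$. By \eqref{length}, Case 3 occurs for some $j\ge m$. For this index, $N_{j-1}\ge M$ and $t_j\le\tau(M)$.
\end{proof}

\subsection{Nonuniqueness result}

We now build solutions of \eqref{adj} that remain inside a prescribed interval. They are made of localized packets which the flow without memory damps very quickly. For $I\subset\mathbb R$, let $I^\varrho$ denote the open $\varrho$-neighborhood of $I$.

\begin{lemma}\label{filter}
For an integer $n\ge1$ and $\delta,t>0$, let $S_{n,\delta}(t):=e^{-tA}\sin^{2n}(\delta\sqrt A/n)$.
\begin{itemize}
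\item[(i)] The norm of $S_{n,\delta}(t)$ on $L^2(0,1)$ is at most $\min\{1,(\delta^2/(nt))^n\}$.
\item[(ii)] Let $I$ be open, $\varrho>0$ and $I^{2\delta+\varrho}\subset(0,1)$. If $\phi\in L^2(0,1)$ satisfies $-\phi''-\mu\phi/x^2=\xi^2\phi$ in $I^{2\delta+\varrho}$ for some real $\xi$, then
\[
\big\|S_{n,\delta}(t)\phi-e^{-t\xi^2}\sin^{2n}(\delta\xi/n)\,\phi\big\|_I\le2e^{-\varrho^2/(4t)}\|\phi\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(\xi):=e^{-t\xi^2}\sin^{2n}(\delta\xi/n)$. Part (i) follows from $0\le F\le1$ and
\[
F(\xi)\le e^{-t\xi^2}(\delta\xi/n)^{2n}\le\big(\delta^2/(ent)\big)^n .
\]
For (ii), write $F(\xi)=\int\cos(r\xi)\,dm(r)$. Since $\sin^2\theta=(1-\cos2\theta)/2$, the measure $m$ is the convolution of $(4\pi t)^{-1/2}e^{-r^2/(4t)}dr$ with a measure of total variation at most $1$ supported in $[-2\delta,2\delta]$. Hence
\[
|m|(\{|r|\ge2\delta+\varrho\})\le e^{-\varrho^2/(4t)} .
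\]
By finite speed of propagation for the wave equation, $\cos(r\sqrt A)\phi-\cos(r\xi)\phi$ vanishes on $I$ when $|r|<2\delta+\varrho$. Its norm never exceeds $2\|\phi\|$. Integrating against $m$ gives the claim.
\end{proof}

\begin{proposition}\label{construction}
There is an absolute constant $c_2\in(0,1)$ with the following property. Let $G\subset(0,1)$ be a compact interval of length $|G|>0$, let $M$ be an integer which is large enough in terms of $G,\mu,T$, and put $n_k:=8^kM$ for $k\ge0$. Let $\tau_k\ge0$ and $\theta_k\in[n_k^{-1/2},10^{-3}]$ satisfy
\begin{equation}\label{room}
\sum_{k\ge0}\sqrt{n_k\tau_k/\theta_k}\le c_2|G| .
\end{equation}
Then there are $b_k\in C^\infty([0,T]^2\times[0,1])$, supported in $\{\tau_k<s<t,\ x\in G\}$, with
\begin{equation}\label{bk}
|b_k|\le e^{-n_k/2},\qquad\|b_k\|_{C^m}\le n_k^{C_m}e^{-n_k+100(m+1)\theta_kn_k}\quad(m\ge0),
\end{equation}
where $C_m$ depends only on $m,G,\mu,T$. Moreover, \eqref{adj} with $b=\sum_kb_k$ has a solution $z$ which vanishes for $x\notin G$ and satisfies
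\[
\sup_t\|z(t)\|\le1,\qquad0\le z(T)\in C_c^\infty(0,1),\qquad\|z(T)\|\ge e^{-2M}.
\]
\end{proposition}

\begin{proof}
We construct a solution $Z$ of $PZ=0$ which, at each point of an interval, is first not too small and later extremely small. We cut $Z$ off where it is extremely small, and express the error through its earlier values.

\smallskip\noindent\textbf{Step 1: Scales.}
Fix $\Lambda:=2^{10}e^{64}$, $R:=2^{11}\sqrt\Lambda$ and $c_2:=1/(100R)$. Define
\[
\delta_k:=\frac{2^{-k}}M+2\sum_{j\ge0}2^{-|j-k|}\sqrt{\frac{n_j\tau_j}{\theta_j}},\qquad\sigma_k:=\frac{\delta_k^2}{n_k},\qquad s_k:=\theta_k\sigma_k .
\]
Then
\[
\frac12\le\frac{\delta_{k+1}}{\delta_k}\le2,\qquad\frac1{32}\le\frac{\sigma_{k+1}}{\sigma_k}\le\frac12,\qquad\delta_k\ge\frac1{n_k},\qquad s_k>4\tau_k,\qquad s_k\ge n_k^{-4}.
\]
For large $M$ we also have $\sum_k\delta_k\le|G|/(10R)$ and $2^{12}\Lambda\sigma_k\le\min\{\delta_k^2,T/3\}$.

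Let $x_0$ be the midpoint of $G$. Put $r_{-1}=r_0:=0$, $r_{k+1}:=r_k+R\delta_k$ for $k\ge0$, and
\[
I_k:=\{x:r_{k-1}\le|x-x_0|\le r_{k+1}\}.
\]
The union of the $I_k$ is an open interval $G'$, and all neighborhoods of the $I_k$ used below lie in $G$.

Let $s_k/2\le t\le\delta_k^2$. Interior parabolic estimates on cylinders of radius $\sqrt t$ show that every solution of $PW=0$ in $(0,\infty)\times I_k^{\delta_k}$ satisfies
\begin{equation}\label{interior}
\sup_{x\in I_k}|\partial^mW(t,x)|\le n_k^{C_m}\sup_{t/2\le t'\le t}\|W(t')\|_{I_k^{\delta_k}},
\end{equation}
where $\partial^m$ is any derivative of order $m\ge0$ in $(t,x)$.

\smallskip\noindent\textbf{Step 2: The packets and an upper bound.}
Let $H_\nu^{(1)}$ be the Hankel function. Then $E_\xi(x):=\sqrt{\pi\xi x/2}\,H^{(1)}_\nu(\xi x)$ solves $-E''-\mu E/x^2=\xi^2E$, and $1/2\le|E_\xi|\le2$ on $G$ for large $\xi$. Put $\xi_k:=\pi n_k/(2\delta_k)$. Given complex numbers $\alpha_k,\beta_k$ of modulus at most $1/n_k$, define
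\[
\phi_k:=1_{I_k^{4\delta_k}}\operatorname{Re}(\alpha_kE_{\xi_k}+\beta_kE_{3\xi_k}),\qquad Z_k(t):=S_{n_k,\delta_k}(t)\phi_k,\qquad Z:=\sum_{k\ge0}Z_k .
\]
Since $\sum_k\|\phi_k\|\le\sum_k4/n_k\le1/2$, we have $Z(t)=e^{-tA}Z(0)$ with $\|Z(0)\|\le1/2$.

Let $\Lambda\sigma_k\le t\le2^{12}\Lambda\sigma_k$. If $j\ge k-2$, then $\sigma_j/t\le e^{-64}$ and $64n_j\ge n_k$. So Lemma \ref{filter}(i) gives $\|Z_j(t)\|\le e^{-n_k}\|\phi_j\|$. If $j\le k-3$, the distance from $I_j$ to $I_k$ is
\[
R\sum_{i=j+1}^{k-2}\delta_i\ge\frac R2(\delta_{j+1}+\delta_{k-2})\ge\frac R4\delta_j+\frac R8\delta_k\ge6\delta_j+\delta_k+\varrho,\qquad\varrho:=\frac{R\delta_k}{16}.
\]
Thus $\phi_j$ vanishes within distance $2\delta_j+\varrho$ of $I_k^{\delta_k}$. As $\varrho^2/(4t)\ge n_k$, Lemma \ref{filter}(ii) gives $\|Z_j(t)\|_{I_k^{\delta_k}}\le2e^{-n_k}\|\phi_j\|$. Summing over $j$ and using \eqref{interior}, we obtain
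\begin{equation}\label{upper}
|\partial^mZ|\le n_k^{C_m}e^{-n_k}\qquad\text{on }[2\Lambda\sigma_k,2^{12}\Lambda\sigma_k]\times I_k .
\end{equation}
From \eqref{interior} and $\|Z(t)\|\le1$ we also get
\begin{equation}\label{crude}
|\partial^mZ|\le n_k^{C_m}\qquad\text{on }[s_k/2,3s_k]\times I_k .
\end{equation}

\smallskip\noindent\textbf{Step 3: A lower bound.}
Let $\eta_k:=e^{-30\theta_kn_k}$. We claim that the coefficients can be chosen so that
\begin{equation}\label{lower}
\max\{|Z(s_k,x)|,|Z(2s_k,x)|\}\ge\eta_k\qquad\text{for all }k\ge0,\ x\in I_k .
\end{equation}
Choose all the $\alpha_k,\beta_k$ independently and uniformly in their discs. Fix $k$ and $x\in I_k$. The variables $X:=\operatorname{Re}(\alpha_kE_{\xi_k}(x))$ and $Y:=\operatorname{Re}(\beta_kE_{3\xi_k}(x))$ are independent, with densities at most $2n_k$. Put
\[
U(t):=e^{-\xi_k^2t}X+e^{-9\xi_k^2t}Y .
\]
We have $\sin^2(\delta_k\xi/n_k)=1$ for $\xi=\xi_k$ and $\xi=3\xi_k$. Apply Lemma \ref{filter}(ii) to each summand of $\phi_k$, with $I=I_k^{\delta_k}$, $\varrho=\delta_k$ and $t\le2s_k\le\sigma_k/500$, and then use \eqref{interior}. For every choice of the coefficients, this gives
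\[
|Z_k(t,x)-U(t)|\le n_k^Ce^{-n_k}\le\eta_k,\qquad t\in\{s_k,2s_k\}.
\]
Since $\xi_k^2s_k=\pi^2\theta_kn_k/4$ is large and $11\pi^2/4<28$, the linear map $(X,Y)\mapsto(U(s_k),U(2s_k))$ has determinant of modulus
\[
e^{-11\xi_k^2s_k}-e^{-19\xi_k^2s_k}\ge e^{-28\theta_kn_k}.
\]
Condition on the coefficients with index different from $k$. If the maximum in \eqref{lower} is at most $2\eta_k$ at $x$, then $(U(s_k),U(2s_k))$ lies in a fixed square of side $6\eta_k$. This has probability at most $144n_k^2\eta_k^2e^{28\theta_kn_k}$.

By \eqref{crude}, there is a deterministic set of at most $n_k^C/\eta_k$ points of $I_k$ such that, whenever \eqref{lower} fails somewhere in $I_k$, the maximum is at most $2\eta_k$ at one of them. Hence \eqref{lower} holds outside an event of probability at most
\[
\sum_kn_k^Ce^{-2\theta_kn_k}\le\sum_kn_k^Ce^{-2\sqrt{n_k}}<1 .
\]
This proves the claim, and we fix such coefficients.

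Let $0\le\zeta\in C_c^\infty(1/2,3)$ with $\zeta=1$ on $[1,2]$. For $x\in I_k$, \eqref{lower} and \eqref{crude} show that $|Z(\cdot,x)|\ge\eta_k/2$ on a subinterval of $[s_k,2s_k]$ of length $n_k^{-C}\eta_k$. Therefore
\begin{equation}\label{qk}
q_k(x):=\int\zeta(s/s_k)Z(s,x)^2\,ds\ge n_k^{-C}\eta_k^3\ge e^{-100\theta_kn_k},\qquad x\in I_k .
\end{equation}

\smallskip\noindent\textbf{Step 4: The solution and the kernel.}
Let $\gamma$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Set $\gamma_{-1}:=0$ and, for $k\ge0$,
\[
\gamma_k(x):=\gamma\Big(\frac{|x-x_0|-r_k}{R\delta_k}\Big),\qquad\psi_k:=\gamma_k-\gamma_{k-1}.
\]
The $\psi_k$ form a smooth partition of unity on $G'$. Each $\psi_k$ is supported in the interior of $I_k$, and $\psi_j=0$ on $I_k$ when $|j-k|\ge2$. Hence, for $x\in I_k$, the function
\[
\chi(t,x):=\sum_{j\ge0}\psi_j(x)\,\gamma\Big(\frac t{192\Lambda\sigma_j}\Big)
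\]
equals $1$ if $t\le2\Lambda\sigma_k$ and $0$ if $t\ge2^{12}\Lambda\sigma_k$. Moreover, $|\partial^m\chi|\le n_k^{C_m}$ for $x\in I_k$. Define
\[
z:=\chi Z+w,\qquad w(t,x):=e^{-M}\big(1-\gamma(t/T)\big)\psi_0(x).
\]
For $t$ bounded away from $0$, the sum defining $\chi$ is finite. So $z$ is smooth for $t>0$ and vanishes for $x\notin G$. Furthermore, $\|z(t)\|\le1$, and $z(t)\to1_{G'}Z(0)$ in $L^2(0,1)$ as $t\to0$. Finally, $z(T)=e^{-M}\psi_0$ and $\|\psi_0\|^2\ge\delta_0\ge1/M$, so $\|z(T)\|\ge e^{-2M}$.

Write $Pz=\sum_kg_k$, with $g_0:=\psi_0P(\chi Z)+Pw$ and $g_k:=\psi_kP(\chi Z)$ for $k\ge1$. Since $PZ=0$, the function $g_k$ is supported in $[2\Lambda\sigma_k,T]\times\operatorname{supp}\psi_k$. By \eqref{upper} and $n_0=M$, we have $\|g_k\|_{C^m}\le n_k^{C_m}e^{-n_k}$. Now set
\[
b_k(t,s,x):=g_k(t,x)\,\frac{\zeta(s/s_k)Z(s,x)}{q_k(x)}\quad\text{for }x\in I_k,
\]
and $b_k:=0$ elsewhere. On the support of $b_k$ we have $\tau_k<s_k/2\le s\le3s_k<2\Lambda\sigma_k\le t$. The second bound in \eqref{bk} follows from \eqref{crude} and \eqref{qk}. It implies the first, because $\theta_k\le10^{-3}$.

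Since $z=Z$ on $(0,3s_k]\times I_k$, the definition of $q_k$ gives
\[
\int_0^tb_k(t,s,x)z(s,x)\,ds=g_k(t,x).
\]
Summing over $k$ shows that $z$ solves \eqref{adj} with $b=\sum_kb_k$ and $z_0=1_{G'}Z(0)$.
\end{proof}

\section{Singular heat equation with decaying memory}\label{memory}

We return to \eqref{problem}. Recall that $\rho$ is only assumed to be positive and nondecreasing.

\begin{theorem}\label{main}
Assume that $\mu\le1/4$.
\begin{itemize}
\item[(i)] If \eqref{test} holds, then \eqref{problem} is approximately controllable at time $T$ for every $a\in\A$ and every nonempty open set $\omega$.
\item[(ii)] Suppose that \eqref{test} fails, and let $G\subset(0,1)$ be a compact interval of positive length. There are a kernel $a\in\A\cap C^\infty([0,T]^2\times[0,1])$, flat at $t=T$ and vanishing for $x\notin G$, and nonzero smooth functions $\varphi_1,\varphi_2,\ldots\ge0$ with disjoint supports in $G$, such that
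\begin{equation}\label{obstruction}
\|y(T)\|\ge\sup_i|\langle y_0,\varphi_i\rangle|
\end{equation}
for every $\omega$ disjoint from $G$, every $y_0\in L^2(0,1)$ and every $u\in L^2(Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Replacing $\rho$ by $\max\{\rho,e^{-1/t}\}$ enlarges $\A$ and replaces $d$ by $\min\{d,1\}$. By \eqref{series}, this preserves \eqref{test}. We may therefore assume that $th(t)\le1$.

Let $z_0$ be orthogonal to all the states reachable from $0$. By \eqref{dual}, the corresponding solution $z$ vanishes on $Q_\omega$. We normalize it so that $\sup_t\|z(t)\|\le1$. Since $D$ is unbounded, Proposition \ref{propagation} applies for every large $M$. Letting $M\to\infty$ gives $z(t)=0$ for all $t>0$, and so $z_0=0$. Thus the states reachable from $0$ are dense, and by linearity the same holds for any $y_0$.

(ii) Now $\sum_jd(8^j)<\infty$. Choose $\vartheta_j\to0$ so slowly that
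\[
\vartheta_j\ge8^{-j/2}\qquad\text{and}\qquad\sum_{j\ge1}\frac{d(8^{j-1})}{\sqrt{\vartheta_j}}<\infty .
\]
Let $G_1,G_2,\ldots$ be disjoint compact subintervals of $G$ of positive length. For each $i$, we apply Proposition \ref{construction} on $G_i$ with
\[
M=8^p,\qquad\theta_k=\vartheta_{p+k},\qquad\tau_k=\tau(n_k/8).
\]
Its assumptions hold for large $p$, since $\sqrt{n_k\tau_k}=\sqrt8\,d(8^{p+k-1})$. On the support of $b_k$ we have $\rho(s)>e^{-n_k/8}$, whence
\begin{equation}\label{admissible}
\sum_k|b_k(t,s,x)|\le\rho(s)\sum_ke^{-3n_k/8}\le\rho(s).
\end{equation}
By \eqref{bk} and $\vartheta_j\to0$, the series $b^{(i)}:=\sum_kb_k$ converges in every $C^m$, and its $C^m$ norm tends to $0$ as $p\to\infty$. It is flat at $s=0$, because each term vanishes near $s=0$. We fix $p=p(i)$ so that $\|b^{(i)}\|_{C^i}\le2^{-i}$, and call $z^{(i)}$ the corresponding solution.

The kernel $b:=\sum_ib^{(i)}$ is smooth and flat at $s=0$. As the $G_i$ are disjoint, $b$ satisfies \eqref{brho}, and each $z^{(i)}$ solves \eqref{adj} with this kernel. Put $a(t,s,x):=b(T-s,T-t,x)$ and $\varphi_i:=z^{(i)}(T)$. If $\omega\cap G=\emptyset$, then \eqref{dual} becomes
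\[
\langle y(T),z^{(i)}(0)\rangle=\langle y_0,\varphi_i\rangle .
\]
Since $\|z^{(i)}(0)\|\le1$, this proves \eqref{obstruction}.
\end{proof}

\begin{remark}
In case (ii), the data that can be steered arbitrarily close to zero lie in a closed subspace of infinite codimension, and none of them is positive on $G$. This case covers $\rho(t)=e^{-\kappa/t^k}$ for all $\kappa>0$ and $0<k<1$. Case (i) covers $k=1$ with every $\kappa>0$.
\end{remark}

We now make the theorem quantitative. The worst-case cost of reaching accuracy $\eps$ is
\[
K(\eps):=\sup_{a\in\A}\ \sup_{\|y_0\|\le1}\ \inf\big\{\|u\|_Q:\|y(T)\|\le\eps\big\},\qquad\inf\emptyset:=\infty .
\]
If $\omega$ is not dense and \eqref{test} fails, Theorem \ref{main} gives $K(\eps)=\infty$ for small $\eps$. In the divergent case, the cost is described by the function $D$ of \eqref{D}.

\begin{theorem}\label{cost}
Assume that $\mu\le1/4$ and that $\omega$ is not dense in $(0,1)$. There are $\kappa_0,c_*,C_*>0$, depending only on $\mu$ and $\omega$, with the following property. If \eqref{test} holds and $th(t)\le\kappa_0$ for small $t$, then, for all sufficiently small $\eps>0$,
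\begin{equation}\label{law}
c_*\le D\big(\log K(\eps)\big)-D\big(\log(1/\eps)\big)\le C_* .
\end{equation}
\end{theorem}

\begin{proof}
Fix a compact interval $G\subset(0,1)\setminus\omega$ of positive length, and set
\[
c_*:=\frac{c_2|G|}{200},\qquad\kappa_0:=\Big(\frac{c_*}{12}\Big)^2,\qquad C_*:=C_1+4,\qquad L:=\log\frac1\eps .
\]
Recall that $d(n)\le\sqrt{\kappa_0}\le1$ for large $n$.

\smallskip\noindent\textbf{Upper bound.}
Let $M:=L+\log C_0\le8L$, and define $N$ by $D(N)=D(M)+C_1$. By \eqref{dD}, $D(N)\le D(L)+C_*$.

Let $a\in\A$ and $z_0\neq0$. If $\|z\|_{Q_\omega}\le e^{-N}C_0\|z_0\|$, Proposition \ref{propagation}, applied to $z/(C_0\|z_0\|)$, gives $\|z(T)\|\le\eps\|z_0\|$. Otherwise, $\|z(T)\|\le C_0\|z_0\|\le e^N\|z\|_{Q_\omega}$. In both cases,
\begin{equation}\label{interp}
\|z(T)\|\le e^N\|z\|_{Q_\omega}+\eps\|z_0\| .
\end{equation}
For $\|y_0\|\le1$, the set $\{y(T)+v:\|u\|_Q\le e^N,\ \|v\|\le\eps\}$ is convex and weakly compact. By \eqref{dual}, its support function at $z_0$ equals
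\[
\langle y_0,z(T)\rangle+e^N\|z\|_{Q_\omega}+\eps\|z_0\|,
\]
which is nonnegative by \eqref{interp}. By the Hahn--Banach theorem, the set contains $0$. Hence $K(\eps)\le e^N$.

\smallskip\noindent\textbf{Lower bound.}
This time let $M:=\lfloor L/3\rfloor\ge L/8$, and define $N>L$ by $D(N)=D(L)+c_*$. In Proposition \ref{construction}, take $\theta_k=10^{-3}$ for all $k$. Take $\tau_k=\tau(n_k/8)$ if $n_k\le8N$, and $\tau_k=0$ otherwise. By \eqref{dD},
\[
\sum_k\sqrt{\frac{n_k\tau_k}{\theta_k}}\le90\sum_{n_k\le8N}d(n_k/8)\le90\big(D(N)-D(L/8^3)\big)\le90\big(c_*+12\sqrt{\kappa_0}\big).
\]
The last quantity equals $180c_*$, so \eqref{room} holds. Let $b_k$ and $z$ be given by the proposition.

As in \eqref{admissible}, the finite sum $\tilde b:=\sum_{n_k\le8N}b_k$ satisfies \eqref{brho}, so it corresponds to some $a\in\A$. By \eqref{bk}, the omitted terms add up to at most $2e^{-4N}$. Thus $z$ solves \eqref{adj} with kernel $\tilde b$ and a source satisfying $\|g(t)\|\le2Te^{-4N}$.

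Take this kernel $a$ and $y_0:=z(T)/\|z(T)\|$. Since $z$ vanishes on $Q_\omega$, Proposition \ref{wp} shows that any control with $\|y(T)\|\le\eps$ satisfies
\[
e^{-2M}\le\|z(T)\|\le\eps+Ce^{-4N}(1+\|u\|_Q).
\]
As $\eps\le e^{-3M}$ and $2M\le N$, this forces $\|u\|_Q\ge e^N$ for small $\eps$. Hence $K(\eps)\ge e^N$, which completes the proof of \eqref{law}.
\end{proof}

For the two model families, the theorems take the following form.

\begin{corollary}
Assume that $\mu\le1/4$ and that $\omega$ is not dense. The following statements hold for all sufficiently small $\eps>0$.
\begin{itemize}
\item[(i)] If $\rho(t)=e^{-\kappa/t}$ with $0<\kappa\le\kappa_0$, then
\[
\eps^{-\exp(c_*/\sqrt\kappa)}\le K(\eps)\le\eps^{-\exp(C_*/\sqrt\kappa)} .
\]
\item[(ii)] Let $\rho(t)=\exp\big(-1/(t|\log t|^p)\big)$ near $t=0$. If $0<p\le2$, there are $c,C>0$, independent of $\eps$, such that
\[
c\Big(\log\log\frac1\eps\Big)^{p/2}\le\log\frac{\log K(\eps)}{\log(1/\eps)}\le C\Big(\log\log\frac1\eps\Big)^{p/2}.
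\]
If $p>2$, then $K(\eps)=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $d(n)=\sqrt\kappa$ for large $n$. In (ii), $d(n)\sim(\log n)^{-p/2}$, so by \eqref{series} condition \eqref{test} holds exactly when $p\le2$. The case $p>2$ thus follows from Theorem \ref{main}.

In the other cases, put $v_0:=\log\log(1/\eps)$ and $v_1:=\log\log K(\eps)$. Then \eqref{law} reads
\[
c_*\le\int_{v_0}^{v_1}d(e^v)\,dv\le C_* .
\]
This gives (i) at once. In (ii), the bound $d(e^v)\ge1/(2v)$ shows that $v_1\le Cv_0$. The integrand is therefore comparable to $v_0^{-p/2}$ on $[v_0,v_1]$, and $v_1-v_0$ is comparable to $v_0^{p/2}$.
\end{proof}

\end{document}
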